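# Exact Decentralized Monitoring of Two Anytime Algorithms Is Undecidable without a Deadline

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several agents run anytime algorithms on parts of one problem, each must decide from its own progress whether to stop the team. Carlin and Zilberstein showed that this is NP-complete for a fixed number of agents, with the utility tabulated for every time step. We study the problem for two agents with free local monitoring, stationary performance profiles, nondecreasing quality, and the utility $q_1+q_2-Kt$. Deciding whether any joint policy beats stopping immediately is NP-complete for a deadline written in unary, NEXP-complete for a deadline written in binary, and undecidable with no deadline. This holds with a constant number of quality levels, only two of which belong to the second agent, and at any fixed positive cost of global monitoring. We also construct an instance with no deadline in which optimal deterministic maps from quality and time to actions exist, but none is computable. These results concern exact optimization. For fixed quality levels and cost of time, additive error $\varepsilon$ is achievable in time polynomial in the input size and $1/\varepsilon$.

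**Categories and Subject Descriptors:** I.2.8 [Problem Solving, Control Methods, and Search]

**General Terms:** Algorithms, Theory

**Keywords:** anytime algorithms, meta-level control, Dec-MDP, undecidability

## 1. INTRODUCTION

The longer an anytime algorithm runs, the better its answer becomes, and the more its user pays for waiting. For one agent, the best moment to stop can be found by dynamic programming [9]. The situation is particularly simple when monitoring is free, the performance profile is stationary, and time has a constant price. No deadline is then needed, and the agent stops as soon as its quality enters a fixed set.

Carlin and Zilberstein [5] extended this problem to teams. Their agents progress independently, and any one of them can end the deliberation of all. They proved NP-completeness for both local and global monitoring. Their lower bound writes a hard problem into an arbitrary utility table over a growing number of quality levels. Their upper bound and their solver make a copy of each level for every time step.

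Both features suggest room for improvement. The utility in their RockSample experiment is, up to scale, just $q_1+q_2-Kt$, and it involves few quality levels. One might hope that such instances are tractable, or at least that the dependence on the horizon can be removed, as it can for one agent.

In this paper we show that exact methods admit neither improvement, the first unless P = NP and the second unconditionally. We fix the quality levels and the utility, and let the second agent toss a coin until it succeeds. That agent's only significant choice is at which steps it would stop the team if it had already succeeded. We make these choices spell a word, and make the first agent's best response evaluate an automaton on that word.

## 2. ADDITIVE DECENTRALIZED MONITORING

We work with a special case of the decentralized monitoring problem (DMP) of [5]. Except in Section 4, local monitoring is free and global monitoring is unavailable: $C_L=0$ and $C_G=\infty$.

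*Definition 1.* An *additive DMP* has two agents and the following components.

- $Q_i$ is a finite set of nonnegative rational quality levels. It contains the initial level $q_i^0=0$.
- $P_i$ is a rational transition matrix on $Q_i$, the same at every step, with $P_i(q'|q)=0$ for $q'<q$. The two chains are independent.
- The utility of stopping at step $t$ is $U=q_1^t+q_2^t-Kt$, for a rational $K>0$.

As in [5, Definition 4], a policy $\pi_i$ maps a level and a step $t\ge0$ to "continue" or "stop". Let $\tau_i$ be the first step at which $\pi_i$ says stop along agent $i$'s chain. With deadline $T\in\mathbb N\cup\{\infty\}$, the team stops at $\tau=\min(\tau_1,\tau_2,T)$. Never stopping has utility $-\infty$.

Write $J_T(\pi)$ for the expected utility, and let $V_T=\sup_\pi J_T(\pi)$. Stopping immediately gives 0, so $V_T>0$ means that deliberation is worth starting. Put
$$R=\max Q_1+\max Q_2,\qquad \Delta_i(q)=\sum_{q'}P_i(q'|q)(q'-q).$$
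Summing the increments of $U$ gives
$$J_T(\pi)=\sum_{t\ge0}E\big[(\Delta_1(q_1^t)+\Delta_2(q_2^t)-K)\,\mathbf 1\{\tau>t\}\big].\tag{1}$$
The $\Delta$ terms are nonnegative and total at most $R$, so the sum is well defined, possibly as $-\infty$.

**LEMMA 1.** *For finite $T$,*
$$J_T(\pi)\ge J_\infty(\pi)-R\Pr(\min(\tau_1,\tau_2)>T).\tag{2}$$
*The values $V_T$ are nondecreasing and converge to $V_\infty$. Allowing randomized or history-dependent policies does not change them.*

PROOF. Interrupting a run loses at most $R$ in quality and saves time. This gives (2) for policies of any kind. A policy can imitate a deadline, and a policy with $J_\infty>-\infty$ stops almost surely, so the second claim follows.

Now let $T$ be finite and fix one agent's policy. By (1) and independence, the other agent faces a finite-horizon MDP whose rewards depend only on its own level and the step. It therefore has a best response of the stated form. Replacing the two policies in turn proves the last claim for finite $T$, and (2) extends it to $T=\infty$. $\square$

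In all our constructions, agent 2 is the *coin*: $Q_2=\{0,2\}$ and $P_2(2|0)=1/2$. Thus $\Delta_2(0)=1$ and $\Delta_2(2)=0$.

## 3. LOCAL MONITORING

We first describe a class of automata compatible with nondecreasing quality. We then simulate these automata by stopping decisions, and use them to check computations.

### 3.1 Triangular Automata

*Definition 2.* A *triangular automaton* of dimension $d$ consists of the following rational data:

- a nonzero nonnegative row vector $\alpha$;
- a nonnegative upper triangular $d\times d$ matrix $M$;
- a nonnegative strictly upper triangular $d\times d$ matrix $N$;
- a column vector $\gamma$, with entries of either sign.

On binary words it computes
$$F(x_1\dots x_n)=\alpha(M+x_1N)\cdots(M+x_nN)\gamma .$$
Its *rate* is the largest diagonal entry of $M$. For an infinite word $x$, let $\Psi_F(x)=\sum_{n\ge0}F(x_1\dots x_n)$.

**LEMMA 2.** *Triangular automata compute the following functions of $x_1\dots x_n$.*

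1. *The power $\lambda^n$, for rational $\lambda\ge0$, with rate $\lambda$. Here $0^0=1$.*
2. *The letter $x_{n-k}$, for fixed $k\ge0$, with rate 1. It is taken to be 0 if $n\le k$.*

*They are also closed under the following operations.*

3. *Rational linear combinations. The new rate is the maximum of the rates.*
4. *Products. The rates multiply.*
5. *Running sums $(S_\beta F)(x_1\dots x_n)=\sum_{t=0}^n\beta^{n-t}F(x_1\dots x_t)$, for rational $\beta>0$. The new rate is the maximum of $\beta$ and the old rate.*

*In an automaton built in this way, the coefficients of the linear combinations affect only $\gamma$.*

PROOF. For 1, use dimension one. For 2, use dimension $k+2$, with $\alpha$ the first unit vector and $\gamma$ the last. Set $M_{11}=N_{12}=1$ and $M_{j,j+1}=1$ for $2\le j\le k+1$, with all other entries zero.

For 3, take direct sums and scale the output vectors. For 4, take Kronecker products, with indices ordered lexicographically. For a bit $x$,
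$$(M+xN)\otimes(M'+xN')=M\otimes M'+x(N\otimes M'+M\otimes N'+N\otimes N'),$$
and the matrix multiplying $x$ is strictly upper triangular. For 5, use
$$(\alpha,0),\qquad\begin{pmatrix}M&\beta I\\0&\beta I\end{pmatrix},\qquad\begin{pmatrix}N&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}\gamma\\\gamma\end{pmatrix}.\qquad\square$$

We encode larger alphabets as follows. *Event* $e\ge1$ *occurs at position* $t$ if $x_1\dots x_t$, padded on the left with zeros, ends in $01^e0$. At most one event occurs at each position. Let $E_e$ indicate that event $e$ occurs at the last position. It is a product of factors $x_{n-k}$ and $1-x_{n-k}$, so it has an automaton of rate 1.

For $L\ge e+2$, the *block* for $e$ is the word $0^{L-e-1}1^e0$ of length $L$. In a concatenation of blocks and zeros, the events occur exactly at the ends of their blocks.

### 3.2 Simulating an Automaton by Stopping Decisions

For a joint policy and $t\ge1$, let $w_t=1$ if $\pi_2(2,t)$ is "continue", and $w_t=0$ otherwise. Set $w_0=0$. We say that the policy *spells* the infinite word $x=w_3w_4w_5\dots$

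**LEMMA 3.** *Let $F$ be given by a triangular automaton of dimension $d$ and rate at most $1/400$. In polynomial time one can construct a rational $\eta>0$ and an additive DMP, with agent 2 the coin and with $Q_1$ and $K$ depending only on $d$, such that for every infinite word $x$,*
$$\max\{J_\infty(\pi):\pi\text{ spells }x\}=\max\{0,\eta\Psi_F(x)\}.$$
*The maximum is attained by a policy with $\Pr(\tau_1>t)\le(3/4)^t$ for all $t$.*

PROOF. **Normalization.** For a rational $\delta>0$, multiply the $(i,j)$ entries of $M$ and $N$ by $\delta^{j-i}$, multiply $\alpha_i$ by $\delta^i$, and multiply $\gamma_j$ by $\delta^{-j}$. This preserves $F$. With a small $\delta$ of polynomial bit length, every row of $M+N$ sums to at most $1/200$. In particular, $\Psi_F$ converges absolutely.

Next, scale $\alpha$ to a probability vector and scale $\gamma$ so that all $|\gamma_i|\le1/100$. This multiplies $F$ by a positive rational, which we absorb into $\eta$. It remains to prove the lemma for the normalized automaton with $\eta=1/4$.

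Let $\mu_i$ and $\nu_i$ be the row sums of $M$ and $N$, and put
$$\varphi_i=\tfrac18-\tfrac98\mu_i-\tfrac{45}4\nu_i+\gamma_i\ \ge\ \tfrac18-\tfrac{45}{800}-\tfrac1{100}\ >0.$$

**The levels.** Let $D=2d+5$ and $K=D+4$. Agent 1 has *working* levels $0,\dots,D-1$, named in increasing order
$$\text{start},\ g_1,\ p_1,\ \dots,\ g_d,\ p_d,\ \text{delay},\ \text{test},\ \text{refund},\ \text{unit}.$$
It also has two absorbing *final* levels, $D$ and $5D+80$.

Table 1 gives the transitions between working levels and the desired values of $r=\Delta_1-K$. Its last column is explained below.

| Level | $r$ | Transition probabilities to working levels | $v_t$ |
|---|---|---|---|
| start | $-41/32$ | $\alpha_j/2$ to $p_j$ | $\max\{0,\alpha u_1/4\}$ at $t=0$ |
| $p_i$ | $0$ | $2M_{ij}$ to $p_j$; $2N_{ij}$ to $g_j$; $20\nu_i$ to delay; $2\varphi_i$ to unit | $9/8+u_t(i)$ |
| $g_i$ | $-4$ | the same as $p_i$, and also $1/4$ to refund | $w_{t+1}(5/4+u_t(i))$ |
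| delay | $0$ | $1/2$ to test | $1+(1-w_{t+1})/8$ |
| test | $-1/2$ | none | $(1-w_t)/2$ |
| refund | $16$ | none | $1+16b_t$ |
| unit | $0$ | none | $1$ |

**Table 1: The profile of agent 1 and its normalized best-response values.**

By triangularity, no transition lowers the quality. The listed probabilities from $p_i$ sum to $\frac14+2\gamma_i-\frac14\mu_i-\frac12\nu_i\le0.27$. Hence every working level has probability at least $1/4$ left over, and we send this to the final levels.

If all of it goes to level $D$, the expected increment lies in $[0,D]$. The desired increment $K+r$ lies in $[D,D+20]$. Moving probability $y$ from level $D$ to level $5D+80$ raises the increment by $4(D+20)y$. So a rational $y\in[0,1/4]$ gives exactly the desired increment. This completes the definition of $P_1$. At the final levels, $r=-K$.

**Agent 2 need not stop at level 0.** Fix the whole sequence $w$. Put
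$$\bar r_t=E[r(q_1^t)\mathbf 1\{\tau_1>t\}],\qquad B_t=\Pr(\tau_2>t),\qquad Z_t=\Pr(\tau_2>t,\ q_2^t=0).$$
By (1) and independence,
$$J_\infty=\sum_{t\ge0}\big(\bar r_tB_t+\Pr(\tau_1>t)Z_t\big).\tag{3}$$

Suppose that $k$ is the first step at which $\pi_2$ stops at level 0. If $k=0$, the value is 0, which agent 1 can obtain by stopping at once. Otherwise, let $k'\ge k$ be the first step with $w_{k'}=0$, or $k'=\infty$ if there is none. The terms $t\ge k$ of (3) sum to
$$(B_{k-1}-2^{-k})h,\qquad\text{where }h=\sum_{k\le t<k'}\bar r_t .$$

Now let agent 2 always continue at level 0. Make agent 1 stop by step $k$ if $h\le0$, and by step $k'$ if $h>0$. The terms before $k$ are unchanged. The remaining terms sum to 0 in the first case and to at least $B_{k-1}h$ in the second. Thus the value does not decrease, and $w$ is unchanged.

**The best response of agent 1.** We may therefore assume that agent 2 always continues at level 0. Then $Z_t=2^{-t}$ and $B_t=2^{-t}b_t$, where
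$$b_t=1\ \text{ if }w_t=0,\qquad b_t=2b_{t-1}\ \text{ if }w_t=1.$$
By (3), agent 1 earns $2^{-t}(1+r(q)b_t)$ for continuing from level $q$ at step $t$. At a final level this is always negative, so agent 1 should stop there. Doing so gives $\Pr(\tau_1>t)\le(3/4)^t$.

Write $2^{-t}v_t(q)$ for its optimal value from level $q$ at step $t$. On working levels,
$$v_t(q)=\max\Big\{0,\ 1+r(q)b_t+\tfrac12\sum_{q'\text{ working}}P_1(q'|q)\,v_{t+1}(q')\Big\}.\tag{4}$$
The rewards are bounded, since $B_t\le1$. In terms of $2^{-t}v_t$, the right side of (4) is a contraction with factor $3/4$ in the supremum norm. Hence (4) has exactly one solution with $2^{-t}v_t$ bounded, and stopping exactly when $v_t=0$ is optimal.

Let $u_t$ be the unique bounded sequence of vectors with
$$u_t=\gamma+(M+w_{t+2}N)u_{t+1}.$$
Then $|u_t(i)|<1/8$ and $\alpha u_1=\Psi_F(x)$. We verify that the last column of Table 1, which is bounded after multiplication by $2^{-t}$, solves (4).

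The rows for unit and refund are immediate. At test, $1-b_t/2$ equals $1/2$ if $w_t=0$ and is at most 0 otherwise. This gives the rows for test and delay.

The transitions shared by $p_i$ and $g_i$ contribute the following to (4):
$$\begin{aligned}
&\sum_jM_{ij}\big(\tfrac98+u_{t+1}(j)\big)+w_{t+2}\sum_jN_{ij}\big(\tfrac54+u_{t+1}(j)\big)+10\nu_i\Big(1+\frac{1-w_{t+2}}8\Big)+\varphi_i\\
&\qquad=\tfrac98\mu_i+\tfrac{45}4\nu_i+\varphi_i+\big((M+w_{t+2}N)u_{t+1}\big)(i)\\
&\qquad=\tfrac18+u_t(i).
\end{aligned}$$
Continuing from $p_i$ is therefore worth $9/8+u_t(i)>0$. Continuing from $g_i$ is worth
$$1-4b_t+\tfrac18(1+16b_{t+1})+\tfrac18+u_t(i)=\tfrac54+u_t(i)+2(b_{t+1}-2b_t).$$
The last term is 0 if $w_{t+1}=1$, and at most $-2$ if $w_{t+1}=0$. So agent 1 continues from $g_i$ exactly when $w_{t+1}=1$, as the table claims.

Finally, start is occupied only at step 0. Continuing there is worth
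$$1-\tfrac{41}{32}+\tfrac14\big(\tfrac98+\alpha u_1\big)=\tfrac14\Psi_F(x).$$
This does not depend on $w_1$ or $w_2$, and the lemma follows. $\square$

Informally, $g_i$ is a gate. Passing it costs a deposit, which is fully returned only if agent 2 cannot interrupt at the next step. The delay level cancels the fixed reward for passing, so that only the output of the automaton remains.

### 3.3 Complexity of Local Monitoring

Fix a universal nondeterministic Turing machine $\mathcal U$ with a single one-way infinite tape, nonempty inputs over $\{1,2\}$, and polynomial simulation overhead. We first put its computations in a form that can be checked with two shifts.

*Definition 3.* A *ring machine* is a finite list of instructions $(\sigma,a,o,a',\sigma')$ of nonnegative integers, with $(\sigma,\sigma')\ne(0,0)$ and $o\in\{0,1,2\}$. An instruction means: in state $\sigma$, read $a$, output $o$, write $a'$, enter state $\sigma'$, and move one cell along a circular tape.

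A *run on $W\ge1$ cells* is a sequence of $k\ge1$ instructions in which exactly the first has $\sigma=0$, and
$$\sigma'_j=\sigma_{j+1},\qquad a'_j=a_{j+W}\qquad\text{for all }j\in\mathbb Z.$$
Here all fields are 0 outside $1,\dots,k$. Thus a run begins and ends in state 0 with a tape of zeros. The run *announces* $z$ if $o_1\dots o_k$ is $z$ followed by zeros.

There is a fixed ring machine with these two properties.

- **(a)** If some run announces a nonempty word $z\in\{1,2\}^*$, then $\mathcal U$ accepts $z$.
- **(b)** If $\mathcal U$ accepts $z$ within $s\ge|z|$ steps, then for every $W>s$ some run on $W$ cells announces $z$ and has length at most $(s+3)W$.

This is the usual simulation by sweeps. On its first lap, the machine flags the first cell and writes an initial configuration of $\mathcal U$ in nonzero symbols. It guesses and outputs the input as it goes, and pads the configuration until it meets the flag.

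Each later lap performs one move of $\mathcal U$. A move affects only the scanned cell and a neighbor, so the machine can guess the move and its location and check them in passing. It has no applicable instruction if a check fails or if the simulated head would leave the $W$ cells. After an accepting configuration, it erases cells until it reads 0, and then enters state 0.

**LEMMA 4.** *From a nonempty $z\in\{1,2\}^*$ one can construct in polynomial time a triangular automaton for a function $F_z$, with rate at most $1/400$ and dimension independent of $z$, such that:*

1. *If $\mathcal U$ does not accept $z$, then $\Psi_{F_z}(x)\le0$ for every $x$.*
2. *If $\mathcal U$ accepts $z$ within $s\ge|z|$ steps, then $\Psi_{F_z}(x)\ge2^{-O(s^2)}$ for some $x$.*

PROOF. Let events $1,\dots,m$ represent the instructions of the ring machine. Call event $m+1$ the *ruler* and event $m+2$ the *end*. Put $L=m+4$, and let $\beta\ge3$ be an integer larger than every field of every instruction.

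In a word of length $n$, let $(\sigma_t,a_t,o_t,a'_t,\sigma'_t)$ be the instruction occurring at position $t$. At every other $t\in\mathbb Z$, let all fields be 0. For each field, write for example
$$\langle a\rangle=\sum_t a_t\beta^{n-t}.$$
This is $S_\beta$ applied to a linear combination of the $E_e$. Let $E_{\rm start}$ be the sum of the $E_e$ over instructions with $\sigma=0$. With $\ell=|z|$, define the integer-valued functions
$$\begin{aligned}
G_1&=S_1E_{\rm start}-1,\\
G_2&=S_1E_{m+1}-1,\\
G_3&=\langle\sigma'\rangle-\beta^L\langle\sigma\rangle,\\
G_4&=\langle a'\rangle-(S_{\beta^L}E_{m+1})\,\langle a\rangle,\\
G_5&=\beta^{L(\ell-1)}\langle o\rangle-\Big(\sum_{j=1}^{\ell}z_j\beta^{L(\ell-j)}\Big)S_\beta E_{\rm start}.
\end{aligned}$$
Set
$$F_z=\rho^n\,E_{m+2}\cdot(1-G_1^2-\dots-G_5^2).$$
By Lemma 2, $F_z$ has a triangular automaton in which only $\gamma$ depends on $z$, and $\gamma$ is computable in polynomial time. A sufficiently small constant $\rho\in(0,1)$ makes the rate at most $1/400$.

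*Part 1.* Suppose that $F_z$ is positive on a word of length $n$. Then the end event occurs at $n$ and all five $G$'s vanish.

By $G_1=0$, exactly one instruction has $\sigma=0$. Call its position $t_0$. By $G_2=0$, there is exactly one ruler, at a position $n-W$ with $W\ge1$. Hence $S_{\beta^L}E_{m+1}=\beta^{LW}$. Since finite base-$\beta$ expansions are unique, $G_3=G_4=0$ gives
$$\sigma'_t=\sigma_{t+L},\qquad a'_t=a_{t+LW}\qquad\text{for all }t\in\mathbb Z.$$

An instruction at $t\ne t_0$ has $\sigma_t\ne0$, so there is also an instruction at $t-L$. The instruction positions are therefore $t_0,t_0+L,\dots,t_0+(k-1)L$ for some $k$, and these instructions form a run on $W$ cells.

Since $S_\beta E_{\rm start}=\beta^{n-t_0}$, the equation $G_5=0$ becomes
$$\sum_{j=1}^{k}o_{t_0+(j-1)L}\,\beta^{-Lj}=\sum_{j=1}^{\ell}z_j\,\beta^{-Lj}.$$
So the run announces $z$, and $\mathcal U$ accepts $z$ by (a). If $\mathcal U$ does not accept $z$, every term of $\Psi_{F_z}(x)$ is thus at most 0.

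*Part 2.* Take $W=\max(s+1,L)$ and a run given by (b). Concatenate the blocks of its instructions, the ruler block, $0^{W-L}$, and the end block. This word has length $n=O(s^2)$, and all five $G$'s vanish on it. Extend it by zeros to an infinite word $x$. The end event occurs only once, so $\Psi_{F_z}(x)=\rho^n$. $\square$

**THEOREM 1.** *There are a fixed finite set of integers $Q_1$ and a fixed integer $K$ for which the following holds. For additive DMPs with these parameters and with agent 2 the coin, deciding from $P_1$ and $T$ whether $V_T>0$ is*

1. *NP-complete when $T$ is written in unary;*
2. *NEXP-complete when $T$ is written in binary;*
3. *complete for the recursively enumerable sets, and hence undecidable, when $T=\infty$.*

PROOF. For finite $T$, a joint policy has $O(T)$ bits. Its value can be computed exactly in time polynomial in $T$ and the size of $P_1$, by propagating the joint distribution. This gives membership in NP and in NEXP. By Lemma 1, $V_\infty>0$ holds exactly when $V_T>0$ for some finite $T$, which is a recursively enumerable condition.

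For hardness, apply Lemma 3 to the automaton of Lemma 4. Its dimension is fixed, so $Q_1$ and $K$ are fixed. If $\mathcal U$ does not accept $z$, then $V_\infty=0$, and so $V_T=0$ for all $T$. If $\mathcal U$ accepts $z$ within $s\ge|z|$ steps, then by (2),
$$V_\infty\ge\eta\,2^{-O(s^2)},\qquad V_T\ge\eta\,2^{-O(s^2)}-R\,(3/4)^T.\tag{5}$$
This proves part 3.

The bit length of $\eta$ is polynomial in $|z|$. Hence there is a polynomial $\theta$ such that (5) gives $V_T>0$ for $T=\theta(s)$. A language in NP reduces to acceptance by $\mathcal U$ with a polynomial bound $s$ on the time needed to accept, so $\theta(s)$ can be written in unary. For a language in NEXP the bound is exponential, and $\theta(s)$ has polynomially many bits. $\square$

Two levels for the second agent is the minimum. An agent with one level can only impose a deadline, which the other agent could impose itself. What remains is a single-agent problem.

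### 3.4 Approximate Solution Methods

The margin in (5) is very small. The next theorem shows that this is unavoidable.

**THEOREM 2.** *In every additive DMP with $R>0$,*
$$V_\infty-V_T\le(R^2/K)\,e^{-KT/R}.$$
*For fixed $Q_1$, $Q_2$ and $K$, a policy within $\varepsilon$ of $V_\infty$ can therefore be found in time polynomial in the input size and $1/\varepsilon$. For the instances of Theorem 1, time polynomial in the input size and $\log(1/\varepsilon)$ is impossible unless P = NP.*

PROOF. Take an optimal policy for a finite deadline $T'>T$, and put $c_t=E[\max(\tau-t,0)]$. Interrupting this policy at step $t$ saves $Kc_t$ and loses at most $R\Pr(\tau>t)$. By optimality,
$$Kc_t\le R\Pr(\tau>t)=R(c_t-c_{t+1}).$$
Hence $c_0\le R/K$ and $c_{t+1}\le e^{-K/R}c_t$. It follows that
$$V_{T'}-V_T\le R\Pr(\tau>T)\le Rc_T\le(R^2/K)e^{-KT/R}.$$
Letting $T'\to\infty$ gives the bound.

For fixed parameters, take $T=O(\log(1/\varepsilon))$ and evaluate all $2^{O(T)}$ joint policies. For the last claim, (5) shows that it is NP-hard to distinguish $V_\infty=0$ from $V_\infty\ge2^{-\mathrm{poly}}$. An approximation to polynomially many bits would make this distinction. $\square$

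## 4. GLOBAL MONITORING

We now let either agent reveal both qualities to the team at cost $C_G$, as in [5]. Local monitoring remains free.

If $C_G=0$, the team faces an ordinary stopping problem on the joint chain [14]. This chain has no cycles other than self-loops. So $V_\infty=v(0,0)$ can be computed in polynomial time by the backward recursion
$$v(\vec q\,)=\max\Big\{q_1+q_2,\ \frac{\sum_{\vec q\,'\ne\vec q}P(\vec q\,'|\vec q\,)\,v(\vec q\,')-K}{1-P(\vec q\,|\vec q\,)}\Big\},$$
where the second option is omitted at absorbing states. Any positive cost changes the picture.

**THEOREM 3.** *For every fixed rational $C_G>0$, Theorem 1 holds with global monitoring available at cost $C_G$, after all quality levels and $K$ are multiplied by a fixed positive constant.*

PROOF. Scale so that $R\le C_G$. Scaling preserves the sign of every value of the local problem.

Given any joint policy, let each agent stop where it would otherwise make the first global call. Up to that moment its decisions depend only on its own history, so the result is a local policy. A run whose first call occurs at step $t$ originally earned at most $R-Kt-C_G\le-Kt$. It now earns at least $-Kt$. Runs without a call are unchanged. By Lemma 1, global monitoring therefore does not change any $V_T$. $\square$

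## 5. AN EXAMPLE WITH NO COMPUTABLE OPTIMAL POLICY

Theorem 1 excludes one algorithm for all instances. It leaves open that each instance has a simple optimal policy, for example an eventually periodic one. We now exclude this as well, returning to $C_G=\infty$.

A Wang tile is a unit square with colored edges, and adjacent tiles must agree on their common edge. We use a theorem of Myers [12], who built on work of Hanf [8]: *there is a finite set of Wang tiles that tiles the plane but admits no computable tiling.*

**THEOREM 4.** *There is an additive DMP, with agent 2 the coin, in which $V_\infty$ is rational and is attained, but in every optimal joint policy of the form defined in Section 2, the sequence $t\mapsto\pi_2(2,t)$ is not computable.*

PROOF. **Folding the plane.** A new tile at $(i,j)\in\mathbb N^2$ holds the four original tiles at $(i,j)$, $(-1-i,j)$, $(i,-1-j)$ and $(-1-i,-1-j)$. Each of its edges has a positive integer color that encodes the four corresponding original colors.

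If the four tiles would match across the vertical axis, we also allow the west color to be replaced by 0. Independently, if they would match across the horizontal axis, we allow the south color to be replaced by 0. East and north colors are never 0.

A *quadrant tiling* is a tiling of $\mathbb N^2$ by these tiles with color 0 along the west and south boundaries. Plane tilings fold to quadrant tilings, and quadrant tilings unfold computably to plane tilings. So quadrant tilings exist, and none is computable.

**The automaton.** Let events $1,\dots,m$ represent the new tiles. Choose $L\ge m+2$ coprime to 6, and an integer $\beta\ge400$ such that all colors are at most $\beta-2$.

For an infinite word $x$, let $\mathrm{east}_t,\mathrm{west}_t,\mathrm{north}_t,\mathrm{south}_t$ be the colors of the tile at position $t$, or 0 if there is no tile. Let $\mathrm{corner}_t$ indicate a tile at $t$ whose west and south colors are both 0. Define
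$$\begin{aligned}
X_1&=\sum_{t\ge1}\big(\mathrm{east}_t\,\beta^{-2t}-\mathrm{west}_t\,\beta^{-t}\big),\\
X_2&=\sum_{t\ge1}\big(\mathrm{north}_t\,\beta^{-3t}-\mathrm{south}_t\,\beta^{-t}\big),\\
X_3&=\sum_{t\ge1}\mathrm{corner}_t\,\beta^{-t}-\beta^{-L}.
\end{aligned}$$
By Lemma 2, $X_k=\Psi_{f_k}$ for some $f_k$ of rate at most $1/\beta$. The constant in $X_3$ is supplied by the function $0^n$. The function
$$F=0^n-\sum_{k=1}^3f_k\cdot(2S_1f_k-f_k)$$
also has rate at most $1/\beta$. Each product in the sum is the increment of $(S_1f_k)^2$. Telescoping gives
$$\Psi_F=1-X_1^2-X_2^2-X_3^2.$$

Infinite base-$\beta$ expansions with digits at most $\beta-2$ are unique. Thus $\Psi_F(x)=1$ exactly when all of the following hold:

- $\mathrm{west}_{2t}=\mathrm{east}_t$ for all $t$, and $\mathrm{west}_t=0$ for odd $t$;
- $\mathrm{south}_{3t}=\mathrm{north}_t$ for all $t$, and $\mathrm{south}_t=0$ when $3\nmid t$;
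- a corner tile occurs at $L$ and nowhere else.

**The maximizers.** Given a quadrant tiling, write the block of tile $(i,j)$ so that it ends at position $L2^i3^j$, and put zeros elsewhere. These positions are distinct multiples of $L$, so the blocks do not overlap. Since $L$ is coprime to 6, the three conditions hold.

Conversely, suppose that they hold. There is a tile at $L$. A tile at $t$ forces matching tiles at $2t$ and $3t$, because its east and north colors are nonzero. The tiles at $L3^j$ have west color 0, and those at $L2^i$ have south color 0. So the tiles at the positions $L2^i3^j$ form a quadrant tiling, which is computable from $x$.

Hence $\Psi_F$ has maximum 1 and attains it only at noncomputable words. Apply Lemma 3. The value $V_\infty=\eta$ is rational and attained, and every optimal joint policy spells a noncomputable word. $\square$

## 6. RELATED WORK

Hansen and Zilberstein [9] developed the dynamic programming approach to monitoring one anytime algorithm. The decentralized model is due to Carlin and Zilberstein [5], whose hardness proof starts from a problem of Tsitsiklis and Athans [15]. Part 1 of Theorem 1 strengthens their lower bound to a fixed additive utility, nondecreasing quality, and a constant number of levels. Parts 2 and 3 do not contradict their upper bound, which counts $T$ in unary. They show that it cannot be extended to succinct horizons, since NP $\ne$ NEXP, or to infinite ones.

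Bernstein et al. [3] proved that general finite-horizon Dec-MDPs are NEXP-complete. Independent transitions and observations lower the complexity to NP when the horizon is explicit [1, 7]. For infinite horizons, Madani, Hanks and Condon [11] derived undecidability of partially observable planning from probabilistic automata.

The closest result we know is that of Pontiggia et al. [13], who obtain undecidability for locally fully observable Dec-MDPs. In their reduction, one policy supplies a word and another drives an automaton, as in ours. They synchronize the two policies with a temporal formula over the agents' actions. An additive DMP has no such formula, no control over transitions, and no joint term in its utility. Lemma 3 obtains the synchronization from the shared stopping time alone.

Emptiness of probabilistic automata is known to be undecidable in fixed dimension [4], under polynomial ambiguity [6], and for upper triangular matrices [2]. The operations in Lemma 2 are standard, and Bell [2] uses direct sums and Kronecker products to evaluate polynomials with triangular matrices. Checking a computation by equations between digit expansions is an idea familiar from Diophantine representations, such as that of Jones and Matijasevič [10]. Lemma 4 adapts these ideas to diagonals that do not depend on the letter, and to witnesses of length polynomial in the computation. The source of noncomputability in Theorem 4 is the work of Hanf and Myers [8, 12].

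## 7. CONCLUSIONS AND FUTURE WORK

With stationary profiles and a linear cost of time, a centralized monitor needs neither a clock nor a deadline. We showed that two decentralized monitors may need a noncomputable schedule to act optimally, and that no algorithm can always tell whether they should start. A deadline restores decidability, but the exact problem remains NP-complete or NEXP-complete, depending on how the deadline is written. For fixed levels and cost of time, approximation avoids these obstacles.

Several questions remain. First, agent 1 has a large constant number of levels, which we have not tried to minimize. Second, its expected improvement is not monotone in its current quality, and an assumption of diminishing returns might restore tractability. Third, we do not know whether the same bounds hold for the utility $\min(q_1,q_2)-Kt$ used in the flow experiment of [5].
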